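\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimum Trace Factor Analysis of Gaussian Distributions under a Star Constraint:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Hasan, Wei and Moharrer on constrained minimum trace factor analysis (CMTFA) of an $n\times n$ covariance matrix generated by a latent star. The theorem says that the solution is the star itself when no edge weight exceeds the sum of the others in absolute value, and is an explicit matrix of rank $n-1$ otherwise. We rule out each competing matrix by evaluating its quadratic form at one explicit vector, which is allowed to depend on the competitor. A single inequality then gives optimality and uniqueness in both cases, without convex duality or the construction of a dual matrix.
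\end{abstract}

\section{INTRODUCTION}
Factor Analysis explains the correlations among $n$ observables by writing their covariance matrix $\Sigma_x$ as a diagonal matrix $D$ plus a Gramian (positive semidefinite) matrix $\Sigma_x-D$, whose rank counts the latent factors. Minimum Trace Factor Analysis (MTFA), which goes back to Ledermann \cite{ledermann}, selects the decomposition in which $\Sigma_x-D$ has the least trace. Constrained Minimum Trace Factor Analysis (CMTFA) \cite{bentler} also asks that the entries of $D$, being variances, are non-negative. Uniqueness of its solution was proved in \cite{tenberge}, and a necessary and sufficient condition for optimality was given in \cite{dellariccia}.

The smallest of the Gaussian latent tree models \cite{choi} is the star, in which one latent variable is joined to every observable. Hasan, Wei and Moharrer \cite{hasan18} solved CMTFA for this model. The star is recovered exactly when its vector of edge weights is \textit{non-dominant}, and otherwise the solution is an explicit matrix of rank $n-1$. Their proof verifies the condition of \cite{dellariccia}, which here calls for a matrix $T$ with unit rows whose columns lie in the null space of the proposed solution. Most of the work is in the non-dominant case, where $T$ is built through three subcases, an optimal partition of the weights and two appendices of inequalities. A later version \cite{hasan20} omits the partition, but its construction as written does not cover all non-dominant vectors.\footnote{The number $\beta_{nn}$ in equation (19) of \cite{hasan20} has to be non-negative. For three equal weights it is $-1/2$.}

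The other work closest to this paper is that of Saunderson, Chandrasekaran, Parrilo and Willsky \cite{saunderson}. By semidefinite duality, they showed that MTFA recovers a star if and only if the weight vector lies in the null space of a correlation matrix, which plays the role of $TT'$. According to their account \cite[Section 3.2]{saunderson}, on which we rely for the older literature, the non-dominance criterion is due to Ledermann \cite{ledermann} for MTFA, and its sufficiency for correlation matrices was found independently by Delorme and Poljak \cite{delorme}. The shortest previous route known to us is the standard geometric one. One proves that non-dominant lengths are the sides of a closed planar polygon, takes the Gram matrix of the directions of the sides, and uses it as a dual solution.

The scope of this paper is the proof; the results belong to the works above. A dual solution has to exclude all competing matrices at once, and this is what makes it laborious to find. We look at the competitor first. If its trace is no larger than that of the proposed solution, then one of its diagonal entries is no larger, and the position of that entry tells us which vector to test. No matrix $T$, partition or polygon is needed, and none of the cited results is used.

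Section II formulates the problem and proves the inequality common to both cases. Sections III and IV treat the dominant and the non-dominant case respectively, and Section V concludes.

\section{Problem Formulation and Outline of the Proof}
Let $n\geq 2$ and let $\vec{\alpha}=[\alpha_1,\dots,\alpha_n]'$ be a real vector, indexed so that
\begin{equation}\label{order}
1>|\alpha_1|\geq|\alpha_2|\geq\dots\geq|\alpha_n|>0.
\end{equation}
The star model is $\mathbf{X}=\vec{\alpha}Y+\mathbf{Z}$, where $Y\sim\mathcal{N}(0,1)$ and the $Z_i\sim\mathcal{N}(0,1-\alpha_i^2)$ are independent. Its covariance matrix $\Sigma_x$ has unit diagonal and off-diagonal entries $\alpha_i\alpha_j$. Put
\begin{equation}\label{delta}
\delta=|\alpha_1|-\sum_{j=2}^{n}|\alpha_j|.
\end{equation}
As in \cite{hasan18}, $\vec{\alpha}$ is \textit{dominant} if $\delta>0$ and \textit{non-dominant} if $\delta\leq 0$.

CMTFA minimizes $\tr(\Sigma_x-D)$ over diagonal matrices $D$ for which $D$ and $\Sigma_x-D$ are Gramian.\footnote{The words ``maximized'' and ``minimized'' are interchanged in Section II of \cite{hasan18}. This is corrected in \cite{hasan20}.} Thus a matrix $\Sigma_t=\Sigma_x-D$ is \textit{feasible} when it is Gramian, has off-diagonal entries $\alpha_i\alpha_j$ and has diagonal entries at most $1$. A \textit{CMTFA solution} is a feasible matrix of least trace.

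The two solutions found in \cite{hasan18} are the rank $1$ matrix
\begin{equation}\label{nd}
\Sigma_{t,ND}=\vec{\alpha}\vec{\alpha}'
\end{equation}
and the matrix $\Sigma_{t,DM}$ with off-diagonal entries $\alpha_i\alpha_j$ and
\begin{equation}\label{dmdiag}
\begin{aligned}
(\Sigma_{t,DM})_{11}&=|\alpha_1|\sum_{j\neq 1}|\alpha_j|,\\
(\Sigma_{t,DM})_{ii}&=|\alpha_i|\Big(|\alpha_1|-\sum_{j\neq 1,i}|\alpha_j|\Big),\quad i\geq 2.
\end{aligned}
\end{equation}
In terms of $\delta$, this reads
\begin{equation}\label{dm}
\Sigma_{t,DM}=\vec{\alpha}\vec{\alpha}'+\delta\,\diag(-|\alpha_1|,|\alpha_2|,\dots,|\alpha_n|).
\end{equation}
In particular, the two matrices coincide exactly when $\delta=0$.

Changing the sign of $\alpha_i$ multiplies the $i$th row and the $i$th column of all these matrices by $-1$. This preserves the diagonal, the rank and the property of being Gramian. \textit{We therefore assume from now on that every $\alpha_i$ is positive.}

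Both cases will follow from the next Lemma.

\begin{lem}\label{test}
Let $\Sigma_t$ be feasible. Suppose that for each index $k$ there is a vector $\vec{v}$ with
\begin{equation}\label{cond}
\Sigma_t\vec{v}=0,\qquad |v_k|\geq 1,\qquad |v_j|=1\ \text{ for } j\neq k.
\end{equation}
Then $\Sigma_t$ is the unique CMTFA solution of $\Sigma_x$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{test}}]
Let $M$ be feasible with $\tr M\leq\tr\Sigma_t$. We show that $M=\Sigma_t$. The matrix $E=M-\Sigma_t$ is diagonal and $\tr E\leq 0$, so $E_{kk}\leq 0$ for some $k$. Take $\vec{v}$ as in \eqref{cond} for this $k$. Then
\begin{equation}\label{key}
0\leq\vec{v}\,'M\vec{v}=\vec{v}\,'E\vec{v}=\tr E+(v_k^2-1)E_{kk}\leq 0.
\end{equation}
Writing the Gramian matrix $M$ as $B'B$, we get $\|B\vec{v}\|^2=0$, and so $E\vec{v}=M\vec{v}=0$. Since $E$ is diagonal and no entry of $\vec{v}$ is zero, $E=0$.
\end{proof}

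It remains, in each case, to check that the proposed matrix is feasible and to write down the vectors.

\section{Dominant Case}
This section treats the case in which CMTFA does not return the star that generated $\Sigma_x$.

\begin{thm}\label{th1}
If $\vec{\alpha}$ is dominant, then $\Sigma_{t,DM}$ is the unique CMTFA solution of $\Sigma_x$, and its rank is $n-1$. If $\vec{\alpha}$ is non-dominant, then $\Sigma_{t,DM}$ is not a solution, except when $\delta=0$, where it is the same matrix as $\Sigma_{t,ND}$.
\end{thm}

The coincidence at $\delta=0$ is not mentioned in Theorem 1 of \cite{hasan18}, whose ``only if'' has to be read with this exception. We prepare the proof with one Lemma, which uses the sign vector $\mathbf{\Phi}=[-1,1,\dots,1]'$ taken, up to sign, from \cite{hasan18}.

\begin{lem}\label{gram}
We have $\Sigma_{t,DM}\mathbf{\Phi}=0$. The matrix $\Sigma_{t,DM}$ is Gramian of rank $n-1$ if $\delta>0$, and is not Gramian if $\delta<0$.
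\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{gram}}]
Since $\vec{\alpha}'\mathbf{\Phi}=-\delta$, equation \eqref{dm} gives
\begin{equation*}
\Sigma_{t,DM}\mathbf{\Phi}=-\delta\vec{\alpha}+\delta\vec{\alpha}=0.
\end{equation*}
Every vector $\vec{x}$ is a multiple of $\mathbf{\Phi}$ plus a vector $\vec{y}$ with $y_1=0$, and then
\begin{equation}\label{form}
\vec{x}\,'\Sigma_{t,DM}\vec{x}=\vec{y}\,'\Sigma_{t,DM}\vec{y}
=(\vec{\alpha}'\vec{y})^2+\delta\sum_{i=2}^{n}\alpha_iy_i^2.
\end{equation}
If $\delta>0$, this is positive unless $\vec{y}=0$. Hence $\Sigma_{t,DM}$ is Gramian and its null space is spanned by $\mathbf{\Phi}$. If $\delta<0$, then $n\geq 3$ by \eqref{order}, and \eqref{form} is negative at $\vec{y}=[0,\alpha_3,-\alpha_2,0,\dots,0]'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Let $\delta>0$. By Lemma \ref{gram}, $\Sigma_{t,DM}$ is Gramian of rank $n-1$. Its diagonal entries \eqref{dmdiag} are at most $\alpha_1^2<1$, so it is feasible. The vector $\vec{v}=\mathbf{\Phi}$ satisfies \eqref{cond} for every $k$, and Lemma \ref{test} shows that $\Sigma_{t,DM}$ is the unique solution.

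If $\delta<0$, then $\Sigma_{t,DM}$ is not feasible, by Lemma \ref{gram}. If $\delta=0$, it equals $\Sigma_{t,ND}$ by \eqref{dm}.
\end{proof}

\section{Non-Dominant Case}
This section treats the case in which the star is recovered. No further Lemma is required.

\begin{thm}\label{th2}
The rank $1$ matrix $\Sigma_{t,ND}$ solves CMTFA for $\Sigma_x$ exactly when $\vec{\alpha}$ is non-dominant, and it is then the only solution.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
The matrix $\Sigma_{t,ND}=\vec{\alpha}\vec{\alpha}'$ is Gramian with diagonal entries $\alpha_i^2<1$, so it is feasible. Let $\vec{\alpha}$ be non-dominant. Given $k$, put
\begin{equation}\label{vec}
v_k=-\frac{1}{\alpha_k}\sum_{j\neq k}\alpha_j,\qquad v_j=1\ \text{ for } j\neq k.
\end{equation}
Then $\vec{\alpha}'\vec{v}=0$, so $\Sigma_{t,ND}\vec{v}=0$. Also $|v_k|\geq 1$: for $k=1$ this is non-dominance, and for $k\geq 2$ it follows from $\alpha_1\geq\alpha_k$. By Lemma \ref{test}, $\Sigma_{t,ND}$ is the unique solution.

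If $\vec{\alpha}$ is dominant, the only solution is $\Sigma_{t,DM}$ by Theorem \ref{th1}, and it differs from $\Sigma_{t,ND}$ by \eqref{dm}.
\end{proof}

We remark that related objects occur in \cite{saunderson}. Lemma 3.2 there uses duality to express failure of recovery through diagonal quadratic forms on the orthogonal complement of the factor space. The proof of Lemma 3.5 there relates non-dominance to vectors of that complement whose largest entry is in a prescribed position. Sufficiency of non-dominance, however, is quoted there from \cite{ledermann} and \cite{delorme}. The step added here is to give all entries but one the same absolute value, as in \eqref{vec}, and to place the exceptional entry where $E_{kk}\leq 0$. The quadratic form is then the trace plus one term of known sign, which is \eqref{key}.

\section{Conclusion}
In this paper we derived the CMTFA solution of a star structured covariance matrix from the single inequality \eqref{key}. The solution is unique. It is $\Sigma_{t,ND}$, of rank $1$, when $\vec{\alpha}$ is non-dominant, and $\Sigma_{t,DM}$, of rank $n-1$, when $\vec{\alpha}$ is dominant, so no other rank occurs. Since the proof of Lemma \ref{test} never uses the bound $M_{ii}\leq 1$, the same matrices are also the unique solutions of MTFA.

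\end{document}
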